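# Compression Limits of Kernel Density Estimation for Graphs: The Cost of a Second MMD Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how far the graph density estimator LGKDE can be compressed. LGKDE compares two graphs by the largest, over several Gaussian bandwidths, of the maximum mean discrepancies (MMDs) between their node embeddings. We fix any bias-free ReLU graph convolutional network with nonzero output and take node features from a finite union of polytopes. We ask for additive error $\varepsilon$ on every query, in the worst case over graphs of any size.

With two or more bandwidths, $\varepsilon^{-2}/\log^{\Theta(1)}(1/\varepsilon)$ weighted reference graphs are necessary and sufficient, so uniform sampling is optimal up to logarithms. The optimal rank of a kernel approximation is $\exp(\varepsilon^{-r/(2r+4)+o(1)})$, where $r$ is the dimension of the network's output cone. With one bandwidth, or with the squared MMDs averaged, these quantities fall to $\varepsilon^{-r/(r+4)+o(1)}$ and $\varepsilon^{-2r/(r+8)+o(1)}$. For bounded-degree graphs, with a convex feature set on which the embedding of an isolated node is nonconstant, the exponent of the reference set size is $0$ if one bandwidth always attains the maximum and $2$ otherwise.

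## 1 Introduction

Density estimates on graphs give a natural score for detecting anomalous molecules and networks. LGKDE (Wang et al., 2025) builds such an estimate from a graph convolutional network (GCN), an MMD distance between node embeddings, and a mixture of Gaussian kernel density estimators (KDEs). Scoring one graph requires a comparison with each of $N$ reference graphs. To reduce this cost, its authors sample $Q\ll N$ references, and they suggest Nyström approximation as a route to near-linear time.

In this paper, we ask **how much these two accelerations can achieve at a prescribed accuracy**. Existing theory leaves this open for three reasons: i) the Euclidean bounds depend on a dimension, whereas distributions of node embeddings form an infinite-dimensional set; ii) dimension-free bounds for positive definite kernels do not cover a maximum over bandwidths; and iii) a hard instance must consist of embeddings that the given network actually produces.

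The answer turns on the maximum. Replacing the maximum of $S$ squared MMDs by their average changes each distance by a factor of at most $\sqrt S$, yet it changes the cost of compression as shown in Table 1.

**Table 1.** Optimal costs on graphs whose nodes all carry the same feature, for any fixed bias-free ReLU GCN with nonzero output. Terms $o(1)$ in exponents are omitted.

| Squared graph distance | Reference graphs | Kernel rank |
|---|---|---|
| One bandwidth, or an average | $\varepsilon^{-1/5}$ | $\varepsilon^{-2/9}$ |
| Maximum over $S\ge2$ bandwidths | $\varepsilon^{-2}$ | $\exp(\varepsilon^{-1/6})$ |

The paper makes three contributions:

- We prove that no choice of reference graphs and real weights improves on the $O(\varepsilon^{-2})$ sampling bound for LGKDE by more than a polylogarithmic factor. The same lower bound holds for the number of bits in any summary. We also determine the exponent of its exponentially large approximate rank.
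- We determine both exponents for the averaged distance, which is far more compressible.
- For bounded degree, under the feature condition stated in the abstract, we give an exact criterion separating exponent $0$ from exponent $2$.

## 2 Related Work

### 2.1 Compression of Kernel Density Estimates

For bounded positive definite kernels, $O(\varepsilon^{-2})$ random samples preserve a KDE uniformly (Lopez-Paz et al., 2015). For Gaussian KDE in $\mathbb R^d$, Phillips and Tai (2020) give coresets of size $O(\sqrt{d\log(1/\varepsilon)}/\varepsilon)$ and a lower bound of $\Omega(\min\{\sqrt d/\varepsilon,\varepsilon^{-2}\})$. Their bound becomes quadratic at dimension $\varepsilon^{-2}$. Our nearly quadratic bound holds with one-dimensional node embeddings and polylogarithmically many nodes.

Recent data structures accelerate Euclidean Gaussian KDE queries (Wagner, 2026; Mahabadi et al., 2026), but do not treat the kernel considered here. Our upper bounds use local Taylor expansions as in Greengard and Strain (1991), Carathéodory weights as in Turner et al. (2021), and nearly orthogonal vectors as in Alon (2009).

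### 2.2 MMD Distances between Graphs

Maximizing MMD over a kernel family is due to Sriperumbudur et al. (2009). Sun and Fan (2024) applied it to graphs, and LGKDE adopts their distance. With a single bandwidth, one obtains the Gaussian kernel on mean embeddings studied by Christmann and Steinwart (2010). We know of no earlier sharp compression bounds for either graph kernel.

**Connecting the Two through Nonsmoothness.** The closest lower bound is that of Li, Wang and Woodruff (2020), following work on zonoids by Bourgain et al. (1989). They use the spectrum of $|\langle x,y\rangle|$ on the Boolean cube to show that $\ell_1$ subspace sketches need $\widetilde\Omega(\varepsilon^{-2})$ bits. We borrow their idea that a corner exposes many Fourier modes. Our sharp rank bound uses the generalized discrepancy method (Razborov, 2003; Sherstov, 2011). The main new step is to produce such a corner from smooth Gaussian kernels and an arbitrary fixed GCN, on graphs small enough to give the sharp rank exponent.

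## 3 Methodology

### 3.1 Problem Definition

Let $\mathbb G$ be the set of finite nonempty simple graphs, not necessarily connected, with node features in $\mathcal X$. We assume that $\mathcal X$ is a finite union of bounded convex polytopes. This covers constant features, finite alphabets and cubes.

Put $\bar d_v=1+\deg v$. Let $\hat A_{uv}=(\bar d_u\bar d_v)^{-1/2}$ if $u,v$ are equal or adjacent, and $\hat A_{uv}=0$ otherwise. The encoder is that of Algorithm 2 in Wang et al. (2025):
$$Z^{(0)}=X,\qquad Z^{(l)}=\sigma(\hat AZ^{(l-1)}W_l),\quad l=1,\dots,L,$$
where $\sigma$ is ReLU. Let $P_G$ be the uniform distribution on the rows $z_v\in\mathbb R^d$ of $Z^{(L)}$.

For $0<\gamma_1<\dots<\gamma_S$ and a signed measure $\nu$, set
$$k_s(z,z')=e^{-\gamma_s|z-z'|^2},\qquad q_s(\nu)=\iint k_s\,d\nu\,d\nu .$$
The multi-scale KDE profile is $\psi(t)=\sum_{k=1}^M\pi_k(\sqrt{2\pi}h_k)^{-1}e^{-t/(2h_k^2)}$, with $\pi_k,h_k>0$. Writing $\nu=P_G-P_H$, define
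$$K_s(G,H)=\psi(q_s(\nu)),\qquad K_{\max}(G,H)=\psi\big(\max_sq_s(\nu)\big),\qquad K_{\rm avg}(G,H)=\psi\Big(\frac1S\sum_sq_s(\nu)\Big).$$
A list $G_1,\dots,G_N$ and a kernel $K$ give the estimator $\hat f=N^{-1}\sum_iK(G_i,\cdot)$. LGKDE uses $K_{\max}=\min_sK_s$.

We study three costs, all for uniform error at most $\varepsilon$:

- **Reference size** $Q(\varepsilon)$: the least $Q$ such that, for every finite list, $\hat f$ is approximated by some $\sum_iw_iK(G_i,\cdot)$ with at most $Q$ nonzero real weights.
- **Bit size** $B(\varepsilon)$: the least $B$ such that one fixed set of $2^B$ functions contains an approximation of every $\hat f$.
- **Rank** $R(\varepsilon)$: the least $R$ such that $K$ is approximated by some $\sum_{j\le R}u_j(G)v_j(H)$. Nyström approximations have this form.

The exponents depend on the encoder through one integer. Define
$$\mathcal K_0=\mathcal X,\qquad \mathcal K_l=\sigma\big(\operatorname{conv}(\mathcal K_{l-1})W_l\big).$$
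The *output cone* $\mathbb R_+\mathcal K_L$ is a finite union of polyhedral cones. Let $r\le d$ be their largest dimension. If $r=0$, all embeddings vanish, so **we assume $r\ge1$ throughout**. Constant features then give $r=1$.

The feature set, encoder and kernel parameters are fixed, and $\varepsilon\to0$. Constants $c,C$ and $o(1)$ terms may depend on all fixed data.

### 3.2 Overview of the Construction

Two nearby atoms of equal sign have $q_s=2+2k_s(z,z')$, which is largest at $\gamma_1$. Two atoms of opposite sign have $q_s=2-2k_s(z,z')$, which is largest at $\gamma_S$. Suppose that two graphs differ by $n_+$ well-separated patterns of the first kind and $n_-$ of the second. Then $\max_sq_s$ has a corner at $n_+=n_-$, and a second difference detects this equality.

The construction has three steps: (1) high-degree nodes of suitable trees place atoms at prescribed locations; (2) a sunflower argument groups these trees so that all their other nodes nearly cancel; and (3) combinations of equality tests recover a Fourier matrix from $K_{\max}$.

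## 4 Theoretical Analysis

All results use the setting of Section 3.1. Complete proofs are in Appendix A.

**Theorem 4.1 (Reference Size of LGKDE).** *Let $S\ge2$. For $K_{\max}$ on $\mathbb G$,*
$$\frac{\varepsilon^{-2}}{(\log\frac1\varepsilon)^{6+8/r+o(1)}}\le Q(\varepsilon)\le\frac{\varepsilon^{-2}}{(\log\frac1\varepsilon)^{1+8/r-o(1)}} .$$
*The lower bound also holds for $B(\varepsilon)$. It uses only references and queries that are forests with at most $(\log\frac1\varepsilon)^{1+2/r+o(1)}$ nodes. Uniform sampling of $O(\varepsilon^{-2})$ references gives expected uniform error at most $\varepsilon$.*

Theorem 4.1 (proof in Appendix A.5) supplies a guarantee for subsampling that is independent of $N$. It also limits every refinement, including the stratified and importance sampling of Wang et al. (2025), to a polylogarithmic gain in the worst case.

**Theorem 4.2 (Approximate Rank of LGKDE).** *Let $S\ge2$. For $K_{\max}$ on $\mathbb G$,*
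$$R(\varepsilon)=\exp\big(\varepsilon^{-r/(2r+4)+o(1)}\big).$$

Thus no Nyström approximation of rank polynomial in $1/\varepsilon$ is uniformly accurate (proof in Appendix A.6). The next result shows that averaging removes both obstacles.

**Theorem 4.3 (Averaged Distance).** *Let $S\ge1$. For $K_{\rm avg}$ on $\mathbb G$,*
$$Q(\varepsilon)=\varepsilon^{-r/(r+4)+o(1)},\qquad R(\varepsilon)=\varepsilon^{-2r/(r+8)+o(1)} .$$

The case $S=1$ is LGKDE with one MMD bandwidth (proof in Appendix A.3). The reference size exponent is below $1$ for every encoder. The lower bounds above use high-degree nodes, but the effect of the maximum persists without them.

**Theorem 4.4 (Bounded-Degree Dichotomy).** *Restrict references and queries to maximum degree at most a fixed $\Delta\ge0$. Suppose that $\mathcal X$ is convex and that the embedding of an isolated node is nonconstant on $\mathcal X$.*

*i) If one index $s$ attains $\max_tq_t(P_G-P_H)$ for all pairs of graphs, then $K_{\max}$ has $Q(\varepsilon),R(\varepsilon)\le\varepsilon^{-o(1)}$. These bounds always hold for $K_{\rm avg}$.*

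*ii) Otherwise, $K_{\max}$ has $Q(\varepsilon)=\varepsilon^{-2+o(1)}$ and $B(\varepsilon)\ge\varepsilon^{-2+o(1)}$, and $R(\varepsilon)$ grows faster than every power of $1/\varepsilon$.*

The proof is in Appendix A.7. For the grid $\gamma\in\{10^{-2},\dots,10^2\}$ used by LGKDE, case ii) holds whenever the embeddings of isolated nodes contain a segment of length $1/2$. Indeed, two single nodes with distinct embeddings have unique maximizer $\gamma=100$. For two-node graphs at positions $\{0,0.1\}$ and $\{0.4,0.5\}$ on the segment,
$$4q=4+4e^{-0.01\gamma}-2\big(e^{-0.09\gamma}+2e^{-0.16\gamma}+e^{-0.25\gamma}\big).$$
This exceeds $5.8$ at $\gamma=10$ and is below $5.5$ at $\gamma=100$.

## 5 Conclusion

We determined the worst-case exponents of reference selection and low-rank approximation for LGKDE with a fixed bias-free ReLU GCN and polyhedral features. With several MMD bandwidths, sampling is optimal up to logarithms and the approximate rank is exponential in a power of $1/\varepsilon$. Averaging the squared MMDs preserves the distance within a factor $\sqrt S$, and it permits $o(1/\varepsilon)$ references and polynomial rank.

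## A Theoretical Analysis Details

### A.1 Preliminaries

Besides textbook linear algebra, convexity and topology, we use the following results.

- **(F1)** (Erdős and Rado, 1960.) Among more than $m!(k-1)^m$ distinct $m$-element sets, there are $k$ whose pairwise intersections all equal one set, the *core*.
- **(F2)** (Talagrand, 1995.) If $f$ is convex and $1$-Lipschitz on $\mathbb R^N$ and $\chi$ is uniform on $\{0,1\}^N$, then $\Pr(|f(\chi)-\operatorname{med}f|\ge t)\le4e^{-t^2/4}$.
- **(F3)** (Dudley's inequality; Vershynin, 2018, Section 8.1.) A separable centered process with sub-Gaussian increments in a pseudometric with covering numbers $\mathcal N(t)$ satisfies $\mathbb E\sup_H|Y(H)-Y(H_0)|\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt$.
- **(F4)** (Jackson's theorem; Newman and Shapiro, 1964.) A $1$-Lipschitz function on a cube of side $\eta$ in $\mathbb R^S$ is within $C_S\eta/k$ of a polynomial of degree at most $k$ in each variable.

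Every graph satisfies
$$z_v\in\mathbb R_+\mathcal K_L,\qquad |z_v|\le C\sqrt{\bar d_v},\qquad \int|z|^2dP_G\le C. \tag{1}$$
Each claim follows by induction over layers. The first uses positive homogeneity of $\sigma$. The second uses $\sum_u\hat A_{vu}\sqrt{\bar d_u}=\sqrt{\bar d_v}$. The third uses $\|\hat A\|_2\le1$.

**Lemma A.1 (Factorization).** *Let $K$ be $K_{\rm avg}$ or one of the $K_s$, and let $0<a<4/r$. Then*
$$K(G,H)=\sum_{j\ge1}\Lambda_jU_j(G)V_j(H),\qquad\sum_j|U_j|\le1,\quad\sum_j|V_j|\le1,\quad|\Lambda_j|\le Cj^{-a}.$$
*On graphs of bounded degree, this holds for every $a>0$.*

*Proof.* Let $k$ be the corresponding node kernel, $S^{-1}\sum_sk_s$ or $k_s$. Tile $\mathbb R^d$ by half-open unit cubes centered at lattice points, and keep those that contain an embedding. By (1), $O(t^r)$ retained centers have norm at most $t$, for $t\ge1$. For bounded degree, only finitely many are retained.

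For centers $x,y$, the function $(\xi,\zeta)\mapsto k(x+\xi,y+\zeta)$ is entire. It is bounded by $Ce^{-\gamma_1|x-y|^2/2}$ on the polydisc of radius $2$. By Cauchy's estimate, the coefficient of $\xi^\alpha\zeta^\beta$ has modulus at most $C\theta_i^3$, where
$$i=(x,y,\alpha,\beta),\qquad\theta_i^3=2^{-|\alpha|-|\beta|}e^{-\gamma_1|x-y|^2/2}.$$
Set $u_i(z)=\theta_i(1+|x|^2)(z-x)^\alpha$ on the cube at $x$, and zero elsewhere. Define $v_i$ in the same way from $y,\beta$. Then $k(z,z')=\sum_i\lambda_iu_i(z)v_i(z')$, where
$$\sum_i|u_i(z)|,\ \sum_i|v_i(z)|\le C(1+|z|^2),\qquad|\lambda_i|\le\frac{C\theta_i}{(1+|x|^2)(1+|y|^2)}.$$
It follows that $\sum_i|\lambda_i|^{1/a}\le C\sum_x(1+|x|^2)^{-2/a}<\infty$.

Integrate and use the moment bound in (1). After rescaling by constants,
$$g(G,H):=\iint k\,dP_G\,dP_H=\sum_i\lambda_i\bar u_i(G)\bar v_i(H),\qquad\sum_i|\bar u_i|,\ \sum_i|\bar v_i|\le1.$$
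Each mixture component of $K$ is a positive multiple of
$$e^{-g(G,G)/2h^2}\,e^{-g(H,H)/2h^2}\sum_{m\ge0}\frac{g(G,H)^m}{h^{2m}m!}. \tag{2}$$
Expand the powers over words $(i_1,\dots,i_m)$. Give each word the factor $U=2^{-m-1}e^{-g(G,G)/2h^2}\prod_t\bar u_{i_t}(G)$, the analogous factor $V$, and the coefficient $4^{m+1}\prod_t\lambda_{i_t}/(h^{2m}m!)$. The factors have absolute sums at most $1$. The coefficients are $(1/a)$-summable because $\sum_mC^m/(m!)^{1/a}<\infty$. Combine the finitely many components, rescale, and sort the coefficients by modulus. ∎

Define the pseudometric $\tau(G,G')=\max_s\sup_H|K_s(G,H)-K_s(G',H)|$. The kernel $K_{\max}$ is $1$-Lipschitz for $\tau$ in each argument.

**Lemma A.2 (Covering).** *Let $r/(r+4)<\rho<1$ and $0<\eta\le1$. Then $\mathbb G$ has a partition into at most $\exp(C\eta^{-\rho})$ cells of $\tau$-diameter at most $\eta$.*

*Proof.* Choose $a<4/r$ with $1/(1+a)<\rho$. For each $s$, round the numbers $\Lambda_jU_j(G)$ toward zero to multiples of $\eta/2$. Graphs with the same rounded sequences are within $\eta$.

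For any $m$, at most $m+Cm^{-a}/\eta$ rounded entries are nonzero. A suitable $m$ makes this $O(\eta^{-1/(1+a)})$. These entries lie among the first $O(\eta^{-1/a})$ positions, and each has $O(1/\eta)$ possible values. The logarithm of the number of cells is therefore $O(\eta^{-1/(1+a)}\log(2/\eta))$. ∎

### A.2 Trees with Prescribed Hubs

**Lemma A.3 (Hub Placement).** *For every large $J$, there are trees $T_i^e$, for $i\le J$ and $e\in\{0,1\}$, with at most $CJ^{2/r}\log^2J$ nodes each. Each has a distinguished node, its hub, with embedding $z_i^e$, and:*

*i) all other embeddings lie in a fixed ball, and each hub embedding is at distance at least $\log J$ from that ball;*

*ii) $|z_i^e-z_j^{e'}|\ge\log J$ for $i\ne j$;*

*iii) $1\le|z_i^0-z_i^1|\le C$.*

*Proof.* **1. Reduction to averaging.** Let $y_1,\dots,y_m\in\mathcal K_{L-1}$ be the vertices of $\operatorname{conv}\mathcal K_{L-1}$. Take $m$ complete $b$-ary trees of depth $L$, called branches, whose features will be chosen below. Join a hub with a fixed feature to the roots of $k_i$ copies of branch $i$, where $k=\sum_ik_i\ge b+1$.

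Write $z_u^l$ for the embedding of $u$ at layer $l$, and put $h^l=\sqrt{(b+2)/(k+1)}\,z^l_{\rm hub}$. Every non-leaf branch node has $\bar d=b+2$. Hence, for branch nodes $u$ of depth at most $L-2$,
$$z_u^{l+1}=\sigma\Big(\frac{z_u^l+z^l_{{\rm parent}(u)}+\sum_{v\text{ child of }u}z_v^l}{b+2}W_{l+1}\Big),\qquad h^{l+1}=\sigma\Big(\frac{h^l+\sum_ik_iz^l_{{\rm root}(i)}}{k+1}W_{l+1}\Big). \tag{3}$$
For a branch root, the parent value is read as $h^l$. These equations determine $h^0,\dots,h^L$ and all $z_u^l$ with $\operatorname{depth}(u)+l\le L-1$. They involve only averages and fixed Lipschitz maps, so these values are bounded independently of $b$ and $k$.

**2. Choice of features.** Suppose $y\in\mathcal K_l$ and $\operatorname{depth}(u)+l\le L-1$. We claim that the features $l$ levels below $u$ can be chosen so that $z_u^l=y+O(1/b)$, whatever the other features are.

This is immediate for $l=0$. For $l\ge1$, write $y=\sigma(\sum_ja_jy_j'W_l)$ using a convex combination of boundedly many $y_j'\in\mathcal K_{l-1}$. Assign target $y'_j$ to $a_jb+O(1)$ children and apply (3). This proves the claim by induction. We choose the features so that $z^{L-1}_{{\rm root}(i)}=y_i+O(1/b)$.

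For a probability vector $p$, modify (3) by setting $h^0=0$ and replacing the average in the hub equation by $\sum_ip_iz^l_{{\rm root}(i)}$. Let $\Psi(p)$ be the resulting $h^L$. This map is continuous, and the same induction gives, uniformly in $p$,
$$\Psi(p)=\Phi(p)+O(1/b),\qquad\Phi(w):=\sigma\Big(\sum_iw_iy_iW_L\Big).$$
For fixed $b$ and $k_i=kp_i+O(1)$, comparison of the two recursions shows that the actual tree has $h^L=\Psi(p)+O(k^{-1/2})$. Extend $\Psi$ to $\mathbb R_+^m$ by positive homogeneity.

**3. An $r$-dimensional set of targets.** The map $\Phi$ sends $\mathbb R_+^m$ onto the output cone, and it is linear on each of finitely many convex cones. One of them therefore contains $w_1,\dots,w_r$ with linearly independent images. Choose a linear map $\Gamma:\mathbb R^d\to\mathbb R^r$ sending these images to the standard basis.

Let $\mathcal O$ be the closed unit ball around $(2,\dots,2)$, and put $w(x)=\sum_jx_jw_j$. Then $\Gamma\Phi(w(x))=x$ on $\mathcal O$. Fix $b$ so large that $|\Gamma\Psi(w(x))-x|\le1/2$ there. For $x_0$ in the concentric ball of radius $1/2$, the map $x\mapsto x_0+x-\Gamma\Psi(w(x))$ sends $\mathcal O$ into itself, so it has a fixed point by Brouwer's theorem. Thus the compact set $\mathcal Z=\Psi(w(\mathcal O))$ has a linear image containing an $r$-dimensional ball. Also $0\notin\mathcal Z$, since $|x|\ge1$ on $\mathcal O$.

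Given $z=\Psi(w)$ with $w\in w(\mathcal O)$ and a large $t$, take $p=w/\|w\|_1$ and $k=\lceil(b+2)t^2\|w\|_1^2\rceil$. The resulting tree has $O(t^2)$ nodes and hub embedding $tz+O(1)$, uniformly in $z$. Its other nodes have bounded degree, so their embeddings are bounded by (1).

**4. Selection.** Choose $z_1,\dots,z_J\in\mathcal Z$ at pairwise distance at least $cJ^{-1/r}$. Let $T_i^e$ be the tree for $z_i$ and $t=C_1J^{1/r}\log J+eC_1$. A sufficiently large constant $C_1$ gives all three properties. ∎

Below, *negligible* means smaller than every fixed negative power of $J$ as $J\to\infty$. Kernel values at distance at least $\log J$ are negligible.

### A.3 Proof of Theorem 4.3 (Averaged Distance)

**1. Upper bound on $Q$.** Apply Lemma A.1. For a given list, let $e_j$ be the list average of $|U_j|$, so that $\sum_je_j\le1$. Fix $m$, and call $j$ exceptional if $j\le m$ or $e_j>1/m$. There are at most $2m$ exceptional indices. Greedily split the other indices into at most $m+1$ groups, each with $\sum e_j\le2/m$.

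Carathéodory's theorem gives convex weights on at most $3m+2$ list members that preserve the average of each exceptional $U_j$ and of each group sum $\sum_{j\in\text{group}}|U_j|$. For a nonexceptional $j$, the old and new averages of $U_j$ both have modulus at most $2/m$. Since $\sum_j|V_j|\le1$, the uniform error is at most
$$\frac4m\sup_{j>m}|\Lambda_j|\le Cm^{-1-a}.$$
Hence $Q(\varepsilon)=O(\varepsilon^{-1/(1+a)})$.

**2. Upper bound on $R$.** Discard the terms beyond $m'=O(\varepsilon^{-1/a})$, at cost $\varepsilon/2$. Random signs provide unit vectors $g_1,\dots,g_{m'}\in\mathbb R^m$ whose pairwise inner products have modulus at most $C\sqrt{\log m'/m}$. Keep the first $m$ terms, and replace the rest by
$$\Big\langle\sum_{m<j\le m'}\Lambda_jU_j(G)g_j,\ \sum_{m<j\le m'}V_j(H)g_j\Big\rangle .$$
The rank is at most $2m$, and the additional error is at most $Cm^{-a-1/2}\sqrt{\log m'}$. Hence $R(\varepsilon)\le\varepsilon^{-2/(2a+1)-o(1)}$. Letting $a\uparrow4/r$ gives both upper bounds.

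**3. Lower bounds.** Take the trees $T_i^0$ of Lemma A.3, with $n_i$ nodes. Write $n_iP_{T_i^0}=\delta_{z_i^0}+\beta_i$, and let $q=S^{-1}\sum_sq_s$. Expand $q(\sum_iv_i(\delta_{z_i^0}+\beta_i))$ for $v\in\mathbb R^J$. The term involving only the $\beta_i$ is nonnegative, and all interactions of a hub with another node are negligible. The expression is therefore at least $|v|^2/2$.

Consequently the Gram matrix $g(T_i^0,T_j^0)$ has smallest eigenvalue at least $1/(2\max_in_i^2)$. Every term of (2) is positive semidefinite by the Schur product theorem. Keeping the term $m=1$ shows that the kernel matrix has smallest eigenvalue $\lambda\ge J^{-4/r-o(1)}$.

Weights supported on at most $J/2$ trees differ from the uniform weights by Euclidean norm at least $(2J)^{-1/2}$. At one of the $J$ trees, the error is thus at least $\lambda/(\sqrt2J)$. By the Eckart–Young theorem, a matrix of rank at most $J/2$ has Frobenius error at least $\lambda\sqrt{J/2}$, and hence some entry error at least $\lambda/\sqrt{2J}$. Solving for $J$ gives the two exponents. ∎

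### A.4 Extracting a Fourier Matrix

Let $p\ge2$ and $D\ge1$ be integers, and put $T=D(p-1)^2$. A **$(p,D,\kappa)$-probe** consists of graphs $G_x$ and $H_{y,j}$, for $x,y\in\{0,\dots,p-1\}^D$ and $-1\le j\le T+1$, together with reals $\kappa_0,\dots,\kappa_T$ of modulus at least $\kappa>0$. With
$$\nabla_{y,j}f=\frac{f(H_{y,j+1})-2f(H_{y,j})+f(H_{y,j-1})}{\kappa_j},$$
we require
$$\Big|\nabla_{y,j}K_{\max}(G_x,\cdot)-\mathbf 1\{|x-y|^2=j\}\Big|\le\frac1{8(T+1)}\qquad(0\le j\le T). \tag{4}$$

**Lemma A.4 (Probes Give Lower Bounds).** *There is an absolute constant $c_0>0$ with the following property. Suppose a graph class contains a probe, and $N=p^D$ is sufficiently large. Put $\Xi=4(T+1)/\kappa$. For $K_{\max}$ on this class:*

*a) if $\varepsilon\le c_0/(\Xi\sqrt N)$, then $Q(\varepsilon),B(\varepsilon)\ge c_0N$;*

*b) if $\varepsilon\le1/(8\Xi)$, then $R(\varepsilon)\ge N/2$;*

*c) if $p=2$, $D$ is even and $\varepsilon\le c_0\kappa$, then $R(\varepsilon)\ge2^{D/3}$.*

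*Proof.* Let $\ell_y=\sum_{j=0}^Te^{\mathrm i\pi j/p}\nabla_{y,j}$, so that $|\ell_yf|\le\Xi\|f\|_\infty$. By (4), the matrix $A_{yx}=\ell_yK_{\max}(G_x,\cdot)$ equals $F+E$, where
$$F_{yx}=e^{\mathrm i\pi|x-y|^2/p},\qquad|E_{yx}|\le1/8.$$
Up to row and column phases, $F$ is the Fourier matrix of $\mathbb Z_p^D$. Thus $F^*F=NI$.

**a)** The matrix $\operatorname{Re}(E^*E)$ has trace at most $N^2/64$, so at most $N/16$ of its eigenvalues exceed $N/4$. Hence $|Av|\ge\frac12\sqrt N|v|$ on a real subspace of dimension at least $N/2$. By the min–max principle, $\operatorname{Re}(A^*A)\succeq\frac N4\Pi$ for an orthogonal projection $\Pi$ of rank at least $N/2$. Therefore
$$\Big\|\sum_xv_xK_{\max}(G_x,\cdot)\Big\|_\infty\ge\frac{|Av|}{\Xi\sqrt N}\ge\frac{|\Pi v|}{2\Xi}\qquad(v\in\mathbb R^N). \tag{5}$$

Let $\chi$ be uniform on $\{0,1\}^N$. For any fixed $v$ and any orthogonal projection $\Pi'$ of rank at least $N/4$, we have $\mathbb E|\Pi'(\chi-v)|^2\ge N/16$. By (F2), the median of this norm is at least $\sqrt N/4-O(1)$, and
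$$\Pr\big(|\Pi'(\chi-v)|\le\sqrt N/8\big)\le e^{-c_1N} \tag{6}$$
for an absolute $c_1>0$.

For $\chi\ne0$, consider the list $(G_x:\chi_x=1)$. Suppose its estimator is approximated using weights $w$ supported on a set $I$ with $|I|\le c_0N$. Multiply the error by $\|\chi\|_1\le N$. For $c_0\le1/32$, (5) gives $|\Pi(\chi-\|\chi\|_1w)|\le\sqrt N/8$. Hence $|\Pi_I\chi|\le\sqrt N/8$, where $\Pi_I$ projects onto $\operatorname{range}(\Pi)\cap(\mathbb R^I)^\perp$ and has rank at least $N/4$. For small $c_0$, there are at most $e^{c_1N/2}$ choices of $I$. By (6), some list has no such approximation.

Now suppose that two lists $\chi,\chi'$ of equal size are approximated by the same function. Then (5) gives $|\Pi(\chi-\chi')|\le4\Xi N\varepsilon\le\sqrt N/8$. By (6), one function serves at most a fraction $Ne^{-c_1N}$ of all $\chi$. This proves the bit bound.

**b)** Applying the $\ell_y$ to a rank-$R$ approximation gives a matrix of rank at most $R$ that is entrywise within $1/4$ of $F$. The Eckart–Young theorem gives $N(N-R)\le N^2/16$.

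**c)** Applying $\nabla_{y,D/2}$ instead gives a matrix $Y$ of rank at most $R$. It is entrywise within $\eta=4c_0+1/(8D)$ of $\mathbf 1\{|x-y|^2=D/2\}$.

Choose an odd $k\in[D/40,D/20]$, let $\mathsf T_k$ be the Chebyshev polynomial, and set
$$w(j)=\Big(\frac{\mathsf T_k(t)}{kt}\Big)^2,\qquad t=\frac{2j}D-1 .$$
This is a polynomial of degree at most $D/10$. It satisfies $w(D/2)=1$ and $0\le w(j)\le\min\{1,400/(j-D/2)^2\}$ on $[0,D]$. Hence $\sum_{j=0}^Dw(j)\le C_2$ for an absolute constant $C_2$.

The function $w(|\xi|^2)$ on $\{0,1\}^D$ has at most $\sum_{j\le D/10}\binom Dj\le2^{D/2}$ nonzero Fourier coefficients. By Parseval and Cauchy–Schwarz, their absolute sum is at most $2^{D/4}$. Thus $W_{yx}=F_{yx}w(|x-y|^2)$ is a combination, with these coefficients, of copies of $F$ with row and column signs changed. It follows that $\|W\|_2\le2^{3D/4}$.

There are $Z=2^D\binom D{D/2}\ge4^D/(D+1)$ pairs with $|x-y|^2=D/2$. On these pairs, $W$ is a constant of modulus one. Also $\sum_{x,y}|W_{yx}|\le C_2Z$. For small $c_0$ and large $D$,
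$$Z/2\le(1-C_2\eta)Z\le|\langle W,Y\rangle|\le\|W\|_2\sqrt R\,\|Y\|_F\le2^{3D/4}\sqrt R\;2^{D+1}.$$
So $R\ge2^{D/2}/(16(D+1)^2)\ge2^{D/3}$. ∎

**Lemma A.5 (Forest Probes).** *Let $S\ge2$. For every large $D$, there is a $(2,D,D^{-2-4/r-o(1)})$-probe consisting of forests with at most $D^{1+2/r+o(1)}$ nodes.*

*Proof.* **1. Interchangeable forests.** Apply Lemma A.3 with $J=\lceil D\log^{2d+7}D\rceil$. Put $m=\lceil\log^{d+3}J\rceil$, so that $J\ge2m^2(4D+6)$ for large $D$. Let $\beta_i^e$ be the counting measure of the non-hub embeddings of $T_i^e$. Attach to each index $i$ the vector consisting of:

- the node counts of $T_i^0$ and $T_i^1$;
- the values $k_s(z_i^0,z_i^1)$ for $s\le S$;
- the moments $\int z^\alpha d\beta_i^e$ for $e\in\{0,1\}$ and $|\alpha|\le\log J$.

Sum these vectors over each $m$-element subset of $\{1,\dots,J\}$. The sums have $O(\log^dJ)$ coordinates, each of modulus $J^{O(1)}$. They occupy at most $\exp(O(\log^{d+2}J))\le2^m$ cells of a grid of mesh $e^{-\log^2J}$. Some cell therefore contains the sums of at least
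$$(J/2m)^m\ge(m(4D+6))^m>m!\,(4D+5)^m$$
subsets. Apply (F1) and remove the core. This gives $4D+6$ disjoint sets $I$ of a common size $m_0\ge1$ whose sums agree up to negligible errors. Their node counts, being integers, agree exactly.

Let $F_I^e$ be the disjoint union of the trees $T_i^e$ with $i\in I$. For two of these sets, let $\nu$ be the difference of the non-hub counting measures of $F_I^e$ and $F_{I'}^e$. We claim that $q_s(\nu)$ is negligible. Indeed, $\nu$ is supported in a fixed ball and has total variation $J^{O(1)}$. The Taylor series of the entire function $k_s$ has absolutely summable coefficients. Its terms of degree at most $\log J$ contribute negligibly because the moments agree. The remaining terms have negligible sum, uniformly on the ball.

Put $\rho_s=\sum_{i\in I}k_s(z_i^0,z_i^1)$ for one of the sets $I$. Property iii) of Lemma A.3 gives $m_0\ge\rho_1>\dots>\rho_S$ and $\rho_1-\rho_S\ge cm_0$.

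**2. Switches.** Arrange the sets in $2D+3$ pairs $(I,I')$. Use $D+1$ pairs as plus switches and $D+2$ as minus switches, with the following states:

| Switch | State 0 | State 1 |
|---|---|---|
| Plus | $F_I^0\sqcup F_I^1$ | $F_{I'}^0\sqcup F_{I'}^1$ |
| Minus | $F_I^0\sqcup F_{I'}^1$ | $F_I^1\sqcup F_{I'}^0$ |

The two states of a switch have the same number of nodes. In the difference of their counting measures, the non-hub part has negligible $q_s$. The hub part has $q_s=4(m_0\pm\rho_s)$ up to negligible error, with the sign of the switch. The hub parts of different switches have negligible inner products.

A choice of all states gives a forest with a fixed number $n$ of nodes, where $m_0D\le n\le D^{1+2/r+o(1)}$. If two choices differ in $n_+$ plus switches and $n_-$ minus switches, then $n^2q_s=4m_0(n_++n_-)+4\rho_s(n_+-n_-)$ up to negligible error. With the same precision,
$$n^2\max_sq_s=4m_0(n_++n_-)+4\rho_S(n_+-n_-)+4(\rho_1-\rho_S)\max\{n_+-n_-,0\}. \tag{7}$$

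**3. The probe.** In $G_x$, set the plus switches to $(x,0)$ and all minus switches to $0$. In $H_{y,j}$, set the plus switches to $(y,1)$ and exactly the first $j+1$ minus switches to $1$. Then $n_+=|x-y|^2+1$ and $n_-=j+1$.

Let $t_j=\max_sq_s(P_{G_x}-P_{H_{y,j}})$. By (7), $|t_{j\pm1}-t_j|=O(m_0/n^2)$ and, up to negligible error,
$$t_{j+1}-2t_j+t_{j-1}=\frac{4(\rho_1-\rho_S)}{n^2}\mathbf 1\{|x-y|^2=j\}.$$
The second difference of $\psi(t_j)$ is $\psi'(t_j)$ times this quantity, plus $O(m_0^2/n^4)$. When the indicator equals one, $t_j=8m_0(j+1)/n^2$ up to negligible error. We therefore take
$$\kappa_j=\frac{4(\rho_1-\rho_S)}{n^2}\,\psi'\Big(\frac{8m_0(j+1)}{n^2}\Big).$$
Since $\psi'$ is bounded away from zero on bounded intervals, $|\kappa_j|\ge cm_0/n^2$. The error in (4) is $O(m_0/n^2)=O(D^{-2})$, as required. ∎

### A.5 Proof of Theorem 4.1 (Reference Size of LGKDE)

**1. Lower bound.** The probes of Lemma A.5 have $\Xi\le D^{3+4/r+o(1)}$. Fix $\eta>0$, and take the largest $D$ with $2^{D/2}D^{3+4/r+\eta}\le1/\varepsilon$. Then $D=O(\log(1/\varepsilon))$, and for small $\varepsilon$ Lemma A.4a gives
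$$Q(\varepsilon),\ B(\varepsilon)\ge c_02^D\ge c\,\varepsilon^{-2}\big(\log\tfrac1\varepsilon\big)^{-6-8/r-2\eta}.$$
Let $\eta\downarrow0$. The bound on the forest size also comes from Lemma A.5.

**2. Upper bound.** For large $m$, Lemma A.2 gives at most $m$ cells of diameter at most $\eta=C(\log m)^{-1/\rho}$. From each cell containing a fraction $p>0$ of the list, draw $\lceil mp\rceil$ independent uniform members. Give each the weight $p/\lceil mp\rceil\le1/m$. This uses at most $2m$ references.

The resulting error $Y(H)$ is a sum of at most $2m$ independent centered terms, each bounded by $\eta/m$. The terms of $Y(H)-Y(H')$ are bounded by $2\min\{\tau(H,H'),\eta\}/m$. Hoeffding's inequality, (F3) and Lemma A.2 give
$$\mathbb E\sup_H|Y(H)|\le\frac C{\sqrt m}\Big(\eta+\int_0^\eta t^{-\rho/2}dt\Big)\le\frac{C(\log m)^{1/2-1/\rho}}{\sqrt m}.$$
Thus $Q(\varepsilon)\le C\varepsilon^{-2}(\log\frac1\varepsilon)^{1-2/\rho}$. Let $\rho\downarrow r/(r+4)$.

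With a single cell, of diameter at most $\psi(0)$, the same argument gives expected error $O(m^{-1/2})$ for uniform sampling. ∎

### A.6 Proof of Theorem 4.2 (Approximate Rank of LGKDE)

**1. Lower bound.** By Lemma A.5, there is a probe with $\varepsilon\le c_0\kappa$ and even $D=\varepsilon^{-r/(2r+4)+o(1)}$. Lemma A.4c gives $R(\varepsilon)\ge2^{D/3}$.

**2. Upper bound.** By Theorem 4.3 with one bandwidth, each $K_s$ is within $\varepsilon/2$ of a kernel $\widetilde K_s$ of rank at most $R_0=\varepsilon^{-O(1)}$. Then $\min_s\widetilde K_s$ is within $\varepsilon/2$ of $K_{\max}$.

Apply Lemma A.2 with $\eta=\varepsilon^{1/(1+\rho)}$. On the product of two cells, the vector $(\widetilde K_s)_s$ lies in a cube of side $O(\eta)$. By (F4), the minimum on this cube is within $\varepsilon/2$ of a polynomial of degree $k=O(\eta/\varepsilon)$ in each variable. Substituting the $\widetilde K_s$ and expanding gives rank at most $(1+R_0)^{Sk}$ on that block. Summing over all blocks,
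$$\log R(\varepsilon)\le C\eta^{-\rho}+C\frac\eta\varepsilon\log\frac1\varepsilon\le C\varepsilon^{-\rho/(1+\rho)}\log\frac1\varepsilon .$$
As $\rho\downarrow r/(r+4)$, the exponent $\rho/(1+\rho)$ tends to $r/(2r+4)$. ∎

### A.7 Proof of Theorem 4.4 (Bounded-Degree Dichotomy)

In case i), $K_{\max}=K_s$. Lemma A.1 holds for every $a>0$, so the upper bounds in Appendix A.3 prove the claims for this kernel and for $K_{\rm avg}$. In case ii), the upper bound on $Q$ follows from Theorem 4.1. For the lower bounds, we construct probes with $D$ fixed and $p\to\infty$. Constants below may depend on $D$.

**1. The forms have large rank.** The embedding of an isolated node is continuous, piecewise linear and nonconstant on $\mathcal X$, so its image contains a segment. Let $\mathcal V$ be the infinite-dimensional space of finitely supported signed measures of total mass zero on that segment. It lies in the span of the differences $P_G-P_H$.

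For $a\ne0$, the form $\sum_sa_sq_s$ is nondegenerate on $\mathcal V$. To see this, let $\nu$ be in its radical. Then $z\mapsto\int\sum_sa_sk_s(z,z')\,d\nu(z')$ is constant on the segment. By analyticity and decay, it vanishes on the whole line containing the segment. The one-dimensional Fourier transform gives $\hat\nu\sum_sa_s\hat k_s=0$. The second factor is analytic and not identically zero, so $\nu=0$.

We can therefore choose finitely many graphs such that the span $E$ of their differences has three properties:

- the forms $q_s$ are linearly independent on $E$;
- every $q_s-q_t$ with $s\ne t$ has rank at least $2D+2$ on $E$;
- no single $q_s$ is maximal throughout $E$.

The last property uses the hypothesis of case ii).

**2. A regular corner.** A quadratic form of rank at least three is irreducible over $\mathbb C$. For distinct $s,t,u$, the forms $q_s-q_t$ and $q_s-q_u$ are not proportional, so their common zero set has codimension at least two. Remove these sets from $E$, along with the radicals of all the differences. The complement of these finitely many algebraic sets of codimension at least two is connected and dense.

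The open regions on which one index is the unique maximizer have dense union. By the third property, at least two of them are nonempty. Connectedness therefore gives a remaining point $\nu_0$ at which exactly two forms $q',q''$ attain the maximum. For $q=q'-q''$ and its bilinear form, we have $q(\nu_0)=0$ and $q(\nu_0,\cdot)\ne0$.

Let $P_0$ be the average of the chosen graph measures. Scale $\nu_0$ down so that $P_0+\nu_0$ lies, like $P_0$, in the relative interior of their convex hull.

Choose $e\in E$ with $2q(\nu_0,e)=1$. Subtracting $q(e)\nu_0$ from $e$ makes $q(e)=0$. On the $q$-orthogonal complement of $\operatorname{span}\{\nu_0,e\}$, the form $q$ has rank at least $2D$. After exchanging $q',q''$ and negating $e$ if necessary, this complement contains $q$-orthogonal vectors $a_1,\dots,a_D$ with $q(a_i)=1$.

**3. The probe.** Put $\lambda=c_2p^{-5}$ for a small constant $c_2$, and define
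$$P_x=P_0+\nu_0+\lambda\sum_ix_ia_i,\qquad P_{y,j}=P_0+\lambda\sum_iy_ia_i+\lambda^2je .$$
These measures lie in the convex hull. Their difference $\nu=P_x-P_{y,j}$ satisfies $\nu=\nu_0+O(\lambda p)$ and, exactly,
$$q(\nu)=\lambda^2(|x-y|^2-j).$$
Near $\nu_0$, the maximum of the forms is $q''+\max\{q,0\}$. Hence
$$\psi\big(\max_sq_s(\nu)\big)=\psi(q''(\nu))+\lambda^2\psi'(q''(\nu_0))\max\{|x-y|^2-j,0\}+O(\lambda^3p^3).$$
The first term has second difference $O(\lambda^4)$ in $j$. With $\kappa_j=\lambda^2\psi'(q''(\nu_0))$, the error in (4) is $O(\lambda p^3)=O(c_2p^{-2})$. Thus (4) holds strictly for small $c_2$.

Disjoint unions of copies of the chosen graphs realize every rational convex combination of their measures and preserve the degree bound. By continuity, we obtain a $(p,D,cp^{-10})$-probe of actual graphs, with $\Xi=O(p^{12})$. Parts a) and b) of Lemma A.4 give, for small $\varepsilon$,
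$$Q(\varepsilon),\ B(\varepsilon)\ge c\,\varepsilon^{-2D/(D+24)},\qquad R(\varepsilon)\ge c\,\varepsilon^{-D/12}.$$
Since $D$ is arbitrary, the theorem follows. ∎

## Discussion of Limitations and Future Work

**Scope of the Bounds.** The results concern uniform additive error, worst-case graphs and fixed model parameters. They are asymptotic, their constants may be large, and the hard instances for the maximum are disconnected graphs. They do not bound detection accuracy on a particular benchmark or the running time of arbitrary algorithms. Averaging defines a different estimator, whose empirical performance we have not evaluated.

**Remaining Questions.** The power of the logarithm in Theorem 4.1 is determined only between $1+8/r$ and $6+8/r$. For the bit size of LGKDE we give only a lower bound. The exact exponents for graphs with a fixed number of nodes also remain open.
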